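# The Exact Width for Safe Exploration and Its Application to Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kawaguchi, Zhang and Deng (2022) prove global convergence of a training wrapper under a rank hypothesis, the *safe-exploration condition*. The hypothesis leaves room for layers of width about $\sqrt n$ on $n$ samples, and they check it numerically. We determine exactly when it holds. For every gate function, the last hidden layer needs at least as many neurons as the number of linearly independent sets required to cover the feature vectors. We prove that the sigmoid gate attains this lower bound on every dataset with distinct features, although its values can satisfy many algebraic relations. The exponential gate can miss the bound by a factor approaching two. As an application, we compute the Jacobian rank of softplus networks of any depth, with or without identity skip connections, on every set of distinct inputs and at almost every parameter. Suppose the output is scalar, there are $P$ parameters, the input dimension is $m_x$ and the first width is $m_1$. Then the empirical neural tangent kernel is almost surely positive definite on each set of $n$ distinct inputs if and only if $n\le P-(m_x-1)m_1$. The proof uses logarithmic differential forms and a limit in which the sigmoid gates separate in scale.

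## 1 Introduction

Kawaguchi, Zhang and Deng (2022) proposed the Exploration-Exploitation (EE) wrapper, whose guarantee can be paraphrased as follows:

> Train a network with any algorithm, perturb its weights, freeze the gates of the last hidden layer, and continue to train that layer alone. If one matrix built from the data and the architecture can have full row rank, this procedure converges globally.

The rank hypothesis forces the product of the last two hidden widths to be at least $n$. It thus permits width about $\sqrt n$, where Kawaguchi and Sun (2021) needed width $n$. However, this count is only necessary. It does not say which width suffices on a given dataset, or whether another gate would allow a smaller one.

To study these questions, we fix inputs $x_1,\dots,x_n\in\mathbb R^{m_x}$. Let $z_1,\dots,z_n\in\mathbb R^d$ be the features that enter the last hidden layer, each with last coordinate $1$ for the bias. Let $Z$ be the matrix with rows $z_i^\top$. For a gate $\tilde\sigma:\mathbb R\to\mathbb R$, a width $m$ and weights $q=(q_1,\dots,q_m)\in\mathbb R^{md}$, the matrix in question is

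$$
\phi(q)=\big[\,D(q_1)Z\ \ \cdots\ \ D(q_m)Z\,\big]\in\mathbb R^{n\times md},\qquad D(q_k)=\operatorname{diag}\big(\tilde\sigma(q_k^\top z_i)\big)_{i=1}^n. \tag{1}
$$

In the notation of Kawaguchi et al., $m=m_H$ and $d=m_{H-1}$. Their experiments use the sigmoid gate $\sigma(t)=1/(1+e^{-t})$ and the softplus activation $\operatorname{sp}(t)=\log(1+e^t)$, up to slopes that can be absorbed into the parameters. We write $[n]=\{1,\dots,n\}$.

**Definition 1.** For $S\subseteq[n]$, let $r(S)$ be the rank of $(z_i)_{i\in S}$. The *union rank* and the *covering width* of the features are

$$
\rho_m=\min_{S\subseteq[n]}\big(n-|S|+m\,r(S)\big),\qquad m^*=\max_{\emptyset\ne S\subseteq[n]}\left\lceil \frac{|S|}{r(S)}\right\rceil .
$$

Thus $\rho_m=n$ exactly when $m\ge m^*$. By Edmonds (1965), $m^*$ is the least number of linearly independent sets into which the features can be partitioned, and it can be computed with polynomially many rank tests.

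It is classical that (1) has rank $\rho_m$ when the $mn$ gate values are replaced by independent variables (see, e.g., Whiteley, 1988). Actual gate values depend on only $md$ weights, and on discrete data they satisfy many polynomial identities.

Earlier rank results for neural networks avoid these identities through assumptions on the data. Baum (1988) and Bubeck et al. (2020) assume general position. Zhang et al. (2021) and Madden and Thrampoulidis (2024) treat two-layer networks on generic data. For deep networks, Madden (2024) obtains full rank on generic data from the weights of the last hidden layer. Bombari et al. (2022) bound the smallest singular value on random data, with logarithmic losses in the size. Grohs and Trödler (2026) treat deep tanh networks in function space and on generic samples. Binary and one-hot inputs typically lie outside all of these hypotheses.

The closest work on structured data concerns restricted Boltzmann machines, whose dimension is $\operatorname{rank}[Z\ \ \phi(q)]-1$ for the sigmoid gate and generic $q$. Cueto et al. (2010) computed this dimension on the binary cube in many cases, and Montúfar and Morton (2017) settled the cube. Antolini et al. (2025) extended their method to other lattice configurations. That method compares the sigmoid with the exponential gate, so it relies on the exponential gate losing no rank.

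We make no assumption beyond distinctness. Our contributions are these:

1. In Section 2, we show that no gate satisfies the safe-exploration condition below width $m^*$, and that the sigmoid gate satisfies it at width $m^*$. More precisely, the sigmoid gate attains rank $\rho_m$ for every $m$.

2. In Section 3, we derive an exact formula for the Jacobian rank of deep softplus networks on every set of distinct inputs. Degeneracy of the inputs affects only the first layer, and every later parameter adds one to the rank until the rank is full.

3. In Subsection 3.3, we use this formula to obtain a convergence guarantee at a width independent of $n$, with a linearized exploitation phase.

## 2 Understanding Safe Exploration via the Covering Width

We state the result informally in Subsection 2.1, give examples in Subsection 2.2, discuss consequences in Subsection 2.3, and give the formal statements in Subsection 2.4.

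### 2.1 Overview

The features may depend analytically on the parameters of the lower layers. The *safe-exploration condition* asks that $\operatorname{rank}\phi(q)=n$ for some value of those parameters and some $q$. Kawaguchi et al. show that, for an analytic gate, the rank is then $n$ with probability one after the wrapper's Gaussian perturbation. Their convergence theorems for the wrapper rest on this fact.

**Theorem 1** (Informal Version). *Suppose that the features distinguish the samples.*

*(i) If $m<m^*$, the safe-exploration condition fails for every gate.*

*(ii) If $m\ge m^*$, it holds for the sigmoid gate.*

Part (i) is elementary. The main work is part (ii), which shows that even a gate designed for the particular dataset cannot save one neuron over the sigmoid.

### 2.2 Illustrative Examples

Two distinct features are linearly independent, so $\lceil n/d\rceil\le m^*\le\lceil n/2\rceil$. General position gives the first value, and collinear points give the second.

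**The binary cube.** Take the features $(x,1)$ with $x\in\{0,1\}^p$. An affine subspace of dimension $j$ contains at most $2^j$ vertices, and $2^j/(j+1)$ is nondecreasing. Hence $m^*=\lceil 2^p/(p+1)\rceil$.

**Two categorical variables.** Take the $n=p^2$ one-hot features $z_{ij}=(e_i,e_j,1)$, where $i,j\in[p]$. View samples as edges of a complete bipartite graph. A connected set of edges with $a$ and $b$ vertices on the two sides has rank $a+b-1$ and at most $ab$ elements. Ranks add over components, so

$$
m^*=\lceil p^2/(2p-1)\rceil=\lfloor p/2\rfloor+1 .
$$

The exponential gate, which is also analytic, needs $m\ge p$ on this dataset. Indeed, its values factor as $e^{q_k^\top z_{ij}}=s_{ki}t_{kj}$. If $m<p$, choose nonzero vectors $\lambda\perp s_1,\dots,s_m$ and $\mu\perp t_1,\dots,t_m$. Then $(\lambda_i\mu_j)_{ij}$ annihilates every column of $\phi(q)$. Thus Theorem 1 (ii) does not follow from analyticity, nor from comparison with the exponential gate.

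**A constant gate.** Keep the same features with $p\ge2$, and use one constant gate and one sigmoid gate. Multiply row $(i,j)$ by $1+s_it_j$. The column space becomes the space of matrices

$$
\mathbf 1\alpha^\top+\beta\mathbf 1^\top+s\gamma^\top+\delta t^\top ,
$$

whose generic dimension is $p^2-(p-2)^2=4p-4$. For $p=3$, this gives rank $8$, while two freely chosen sigmoid gates give rank $9$. So a sigmoid gate need not behave like a list of independent variables when it is added to a fixed column space.

### 2.3 Implications

Kawaguchi et al. use ResNet-18 with $d=513$ and $m=\lceil 2n/d\rceil$. Corollary 2 below shows that the exact threshold for such a network is $\lceil n/d\rceil$, provided certain channel maxima have no ties. For $n=60000$, this gives $117$ neurons in place of $234$. The hypothesis can be tested by sorting the values from a forward pass, although we have not run this test.

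Theorem 1 also applies to restricted Boltzmann machines with arbitrary visible statistics. Consider the distributions

$$
p(i)\ \propto\ e^{v^\top z_i}\prod_{k=1}^m\big(1+e^{q_k^\top z_i}\big),\qquad i\in[n],
$$

with distinct $z_i$. Proposition 1 and Theorem 2 below place the generic rank of $[Z\ \ \phi(q)]$ between $\rho_m$ and $\rho_{m+1}$. Hence the least number of binary hidden units that gives a full-dimensional model is always $m^*-1$ or $m^*$. Both values occur, by the last example with $p=2$ and $p=3$.

### 2.4 Details and Formalization of Theorem 1

All proofs are in Appendix A. "Almost every" refers to Lebesgue measure.

#### 2.4.1 Fixed Features

**Proposition 1.** *For arbitrary numbers $g_{ik}$, the matrix with rows $(g_{i1}z_i^\top,\dots,g_{im}z_i^\top)$, $i\in[n]$, has rank at most $\rho_m$.*

**Theorem 2.** *Let $z_1,\dots,z_n\in\mathbb R^d$ be distinct, with last coordinate $1$. Let $\tilde\sigma=\sigma$ and $m\ge1$.*

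*(i) For almost every $q$, we have $\operatorname{rank}\phi(q)=\rho_m$.*

*(ii) Among the sets attaining the minimum in $\rho_m$, one set $S_0$ is contained in all the others. If a fixed vector $Y\in\mathbb R^n$ vanishes on $S_0$, then $Y\in\operatorname{Col}\phi(q)$ for almost every $q$. Otherwise $Y\notin\operatorname{Col}\phi(q)$ for almost every $q$.*

The set $S_0$ is empty exactly when $\rho_m=n$. Taking $Y=\mathbf 1$ therefore gives

$$
\operatorname{rank}[\,\phi(q)\ \ \mathbf 1\,]=\min(n,\rho_m+1)\quad\text{for almost every }q. \tag{2}
$$

#### 2.4.2 Learned Features

Now let the features be real analytic functions of the lower-layer parameters. Define $r(S)$ as the maximum rank of $(z_i)_{i\in S}$ over these parameters, and define $m^*$ accordingly. If $z_i$ and $z_j$ coincide identically for some $i\ne j$, then $\phi$ has two equal rows for every gate and width. We exclude this case.

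**Corollary 1.** *For every gate, the safe-exploration condition implies $m\ge m^*$. For the sigmoid gate, it is equivalent to $m\ge m^*$.*

**Corollary 2.** *Let $d\ge2$, and suppose that the first $d-1$ coordinates of the features have the form*

$$
(z_i)_j=\frac1M\sum_{p=1}^M\operatorname{sp}(t_{ijp}+\beta_j),
$$

*where the $\beta_j$ are separate trainable parameters on which no $t_{ijp}$ depends. Suppose that, at some value of the other parameters, the $n$ numbers $\max_p t_{ijp}$ are distinct for each $j$. Then the safe-exploration condition holds for the sigmoid gate if and only if $md\ge n$.*

This form covers a fully connected softplus layer, with $M=1$. It also covers the final batch normalization, activation and average pooling of a pre-activation softplus ResNet. In this case the features turn out to be in general position, and the slab construction of Baum (1988) could replace Theorem 2.

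## 3 Application to the Jacobian of Deep Networks

The wrapper draws its rank from one layer. In this section, we determine the rank available from all layers together. Full row rank of the Jacobian means that the data-architecture alignment condition of Kawaguchi et al. holds for all targets. Equivalently, the empirical neural tangent kernel is positive definite.

### 3.1 Additional Notations

Consider a network with $L\ge1$ hidden layers of widths $m_1,\dots,m_L$ and with $m_{L+1}=m_y$ outputs:

$$
a^0=x,\qquad h^l=\operatorname{sp}(W^la^{l-1}+b^l),\qquad a^l=h^l+\kappa_la^{l-1},\qquad f(x,\theta)=W^{L+1}a^L+b^{L+1}.
$$

The fixed number $\kappa_l\in\{0,1\}$ indicates an identity skip connection. A skip is allowed when $l\ge2$ and $m_l=m_{l-1}$, and the term is absent otherwise. The numbers of parameters after the first layer and in total are

$$
P'=\sum_{l=2}^{L+1}m_l(m_{l-1}+1),\qquad P=P'+m_1(m_x+1).
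$$

Let $f_X(\theta)\in\mathbb R^{nm_y}$ collect the training outputs, and let $J(\theta)$ be its Jacobian. In this section $z_i=(x_i,1)$, so $r(S)$ is the affine rank of the inputs indexed by $S$.

### 3.2 Exact Rank on Every Dataset

**Theorem 3.** *Let $x_1,\dots,x_n$ be distinct, and let every hidden width be a multiple of $m_y$. Then, for almost every $\theta$,*

$$
\operatorname{rank}J(\theta)=\min\Big\{\,nm_y,\ \ P'+\min_{S\subseteq[n]}\big(m_y(n-|S|)+m_1r(S)\big)\Big\}. \tag{3}
$$

*If softplus is replaced by any differentiable activations, the rank is at most this number at every $\theta$.*

For scalar outputs, the theorem places no restriction on the widths. Formula (3) says that $J$ has full row rank almost everywhere exactly when

$$
m_y|S|\le P'+m_1r(S)\qquad\text{for all }S\subseteq[n]. \tag{4}
$$

For inputs in general position, $r(S)=\min(|S|,m_x+1)$, and (4) becomes $nm_y\le P$. For arbitrary distinct inputs, $r(S)\ge\min(|S|,2)$, with equality on a line. Therefore (4) holds for each set of $n$ distinct inputs if and only if

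$$
nm_y\le P'+2m_1=P-(m_x-1)m_1. \tag{5}
$$

### 3.3 Convergence Analysis

Freezing the gates makes the wrapper's model linear in the parameters that are still trained. Theorem 3 allows a variant in which all layers remain trainable.

Run any exploration algorithm, and obtain $\theta^\tau$ by adding nondegenerate Gaussian noise. Then replace the network by its tangent model at $\theta^\tau$, whose training outputs are $f_X(\theta^\tau)+J(\theta^\tau)(\theta-\theta^\tau)$. Let $\mathcal L$ and $\hat{\mathcal L}$ be the training objectives of the network and of the tangent model. Assume that the loss is convex with Lipschitz gradient in the outputs, and let $\Lambda>0$ be a Lipschitz constant of $\nabla\hat{\mathcal L}$.

**Corollary 3.** *Assume the hypotheses of Theorem 3 and condition (4). With probability one, gradient descent on $\hat{\mathcal L}$ from $\theta^\tau$ with step $1/\Lambda$ satisfies*

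$$
\hat{\mathcal L}(\theta^t)\le\mathcal L(\theta^*)+\frac{\Lambda\,\big\|J(\theta^\tau)^\dagger\big(f_X(\theta^*)-f_X(\theta^\tau)\big)\big\|^2}{2(t-\tau)}
$$

*for all $\theta^*\in\mathbb R^P$ and $t>\tau$.*

If all hidden widths equal $m_y$, then (5) reads $n\le L(m_y+1)+2$. For scalar outputs, width one is thus enough once the depth is about $n/2$.

## 4 Conclusion

The least width at which the safe-exploration condition can hold is the covering width of the features, and the sigmoid gate attains it. When all layers of a softplus network are used, the exact requirement is condition (4), and no other activation weakens it.

These results concern exact rank. They give no lower bound on the smallest singular value, so the constants in the convergence rates may be very large. Theorem 3 does not cover weight sharing, or vector outputs with widths that are not multiples of $m_y$. Our proof also uses the fact that the sigmoid is a logarithmic derivative, and it does not decide whether tanh or ReLU networks attain (3) on every dataset.

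## Appendix A: Proofs

Theorem 1 is formalized by Proposition 1, Theorem 2 and Corollary 1. We repeatedly use the fact that a nonzero real analytic function on a Euclidean space vanishes only on a null set. In particular, an analytic matrix attains its maximum rank almost everywhere.

### A.1 Proof of Proposition 1

Fix $S\subseteq[n]$. The rows indexed by $S$ lie in the product of $m$ copies of $\operatorname{span}(z_i:i\in S)$, so they have rank at most $m\,r(S)$. The remaining rows add at most $n-|S|$. ∎

### A.2 Proof of Theorem 2

We begin with the idea. Let $N$ be the space of constant vectors that lie in the column space of $\phi(q)$ for generic $q$. We first show that, modulo $N$, the column spaces of the $m$ blocks are independent. This statement is analogous to the addition theorem of Kneser (1953), and its proof follows the method of Ax (1971). We then show that a limit of the gates turns $N$ into a coordinate subspace. That subspace supplies a minimizing set for $\rho_m$.

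Put $u_{ki}=e^{q_k^\top z_i}$. Let $K=\mathbb C(u_{ki}:k\in[m],i\in[n])$, a field of meromorphic functions of $q\in\mathbb C^{md}$. It is closed under all partial derivatives. Define

$$
D_k=\operatorname{diag}\Big(\frac{u_{ki}}{1+u_{ki}}\Big)_{i=1}^n,\qquad \Phi=[\,D_1Z\ \cdots\ D_mZ\,],\qquad N=\mathbb C^n\cap\operatorname{Col}_K\Phi .
$$

The rank of $\Phi$ over $K$ equals the rank of $\phi(q)$ for almost every real $q$. We write $N_K$ for the $K$-span of $N$. Inside a block matrix, $N$ stands for a basis of $N$.

For fields $F\subseteq K$ of characteristic zero, let $\Omega_{K/F}$ be the $K$-vector space of Kähler differentials. Write $\operatorname{dlog}v=\mathrm dv/v$. We use the following published facts (Ax, 1971; Rosenlicht, 1976).

**(F1)** The differentials of a transcendence basis of $K$ over $F$ form a basis of $\Omega_{K/F}$.

**(F2)** Every derivation $\partial$ of $K$ that vanishes on $F$ has a Lie derivative. This is an additive map $\mathscr L$ on $\Omega_{K/F}$ satisfying
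$$\mathscr L(v\omega)=(\partial v)\,\omega+v\,\mathscr L\omega,\qquad \mathscr L(\operatorname{dlog}v)=\mathrm d(\partial v/v).$$

**(F3)** (Rosenlicht, 1976, Proposition 4.) Let $c_1,\dots,c_s\in F$ be linearly independent over $\mathbb Q$, and let $v_1,\dots,v_s\in K\setminus\{0\}$. If $\sum_jc_j\operatorname{dlog}v_j=0$ in $\Omega_{K/F}$, then every $v_j$ is algebraic over $F$.

The key lemma is the following.

**Lemma 1.** *If $\xi_1,\dots,\xi_m\in K^d$ satisfy $\sum_kD_kZ\xi_k=0$, then $D_kZ\xi_k\in N_K$ for every $k$.*

*Proof.* Define the derivation $\partial=\sum_k\xi_k^\top\nabla_{q_k}$ of $K$, and let $F=\ker\partial$. This is a subfield containing $\mathbb C$. We have

$$
\frac{\partial u_{ki}}{u_{ki}}=(Z\xi_k)_i,\qquad \frac{\partial(1+u_{ki})}{1+u_{ki}}=(D_kZ\xi_k)_i. \tag{6}
$$

*Step 1: relations with coefficients in $F$.* Let $(\mu^j)_j$ be a basis of $\ker Z^\top\subseteq\mathbb C^n$. In $\Omega_{K/\mathbb C}$, define

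$$
\omega_i=\sum_{k}\operatorname{dlog}(1+u_{ki}),\qquad \eta_{kj}=\sum_{i}\mu^j_i\operatorname{dlog}u_{ki}.
$$

By (F2), (6) and the hypothesis,

$$
\mathscr L\omega_i=\mathrm d\Big(\sum_kD_kZ\xi_k\Big)_i=0,\qquad \mathscr L\eta_{kj}=\mathrm d\big((\mu^j)^\top Z\xi_k\big)=0 .
$$

Let $R$ be the $K$-vector space of tuples $(\lambda,\beta)$ such that

$$
\sum_i\lambda_i\omega_i=\sum_{k,j}\beta_{kj}\eta_{kj}. \tag{7}
$$

Applying $\mathscr L$ to (7) shows that $R$ is closed under coordinatewise application of $\partial$. Take the reduced echelon basis of $R$. The derivative of a basis vector lies in $R$ and vanishes in every pivot position, so it is zero. Thus $R$ has a basis with entries in $F$.

Every $\lambda\in K^n$ with $\lambda^\top\Phi=0$ is the first component of an element of $R$. Indeed,

$$
\sum_i\lambda_i\omega_i=\sum_k\sum_i(D_k\lambda)_i\operatorname{dlog}u_{ki},
$$

and $Z^\top D_k\lambda=0$ makes each $D_k\lambda$ a $K$-linear combination of the $\mu^j$.

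*Step 2: separating the neurons.* The fields $\mathbb C(u_{k1},\dots,u_{kn})$, $k\in[m]$, consist of functions of disjoint sets of variables. The union of transcendence bases of these fields is therefore a transcendence basis of $K$. By (F1),

$$
\Omega_{K/\mathbb C}=\bigoplus_{k=1}^m\operatorname{span}_K(\mathrm du_{k1},\dots,\mathrm du_{kn}).
$$

Fix $k$, and fix $(\lambda,\beta)\in R$ with entries in $F$. The $k$-th component of (7) is

$$
\sum_i\lambda_i\operatorname{dlog}(1+u_{ki})=\sum_i\gamma_i\operatorname{dlog}u_{ki}, \tag{8}
$$

where $\gamma=\sum_j\beta_{kj}\mu^j\in F^n$ satisfies $Z^\top\gamma=0$.

*Step 3: passing to integer coefficients.* The entries of $\lambda$ and $\gamma$ generate a free abelian subgroup of $F$. Let $c_1,\dots,c_s$ be a basis of it, and write

$$
\lambda=\sum_jc_ja^j,\qquad \gamma=\sum_jc_jb^j,\qquad a^j,b^j\in\mathbb Z^n .
$$

Set $v_j=\prod_i(1+u_{ki})^{a^j_i}u_{ki}^{-b^j_i}$. Equation (8) says that $\sum_jc_j\operatorname{dlog}v_j=0$ in $\Omega_{K/\mathbb C}$, and hence also in $\Omega_{K/F}$. By (F3), each $v_j$ is algebraic over $F$, so $\partial v_j=0$. By (6), this means

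$$
(a^j)^\top D_kZ\xi_k=(b^j)^\top Z\xi_k\qquad(j\in[s]). \tag{9}
$$

*Step 4: extracting constant vectors.* Let $\chi:K\to\mathbb C$ be any $\mathbb C$-linear functional, applied to vectors coordinatewise. Put $y=\chi(D_kZ\xi_k)\in\mathbb C^n$. Since $a^j$, $b^j$ and $Z$ have constant entries, (9) gives $(a^j)^\top y=(b^j)^\top Z\chi(\xi_k)$. Multiplying by $c_j$ and summing over $j$, we get

$$
\lambda^\top y=\gamma^\top Z\chi(\xi_k)=0 .
$$

This holds for every element of a basis of $R$. By Step 1, $y$ is annihilated by the whole left kernel of $\Phi$, and so $y\in N$.

Finally, expand the entries of $D_kZ\xi_k$ in a $\mathbb C$-basis of $K$. Each coefficient vector has the form $\chi(D_kZ\xi_k)$ and so lies in $N$. Hence $D_kZ\xi_k\in N_K$. ∎

Let $e=\operatorname{rank}_K[\,D_kZ\ \ N\,]-\dim N$. This number does not depend on $k$, because the matrices $D_k$ differ only in the names of their variables.

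**Lemma 2.** *There is a set $T\subseteq[n]$ with $|T|=\dim N$ and $r([n]\setminus T)\le e$.*

*Proof.* The features are distinct and have last coordinate $1$. We can therefore choose $a\in\mathbb R^d$ such that the numbers $w_i=-a^\top z_i$ are positive and distinct. Number the samples so that $w_1<\dots<w_n$.

Specializing the variables cannot increase a rank. Hence, for every real $t$,

$$
\operatorname{rank}\big[\,Z\ \ D(ta)^{-1}N\,\big]\le\dim N+e,\qquad\text{where } D(ta)^{-1}=\operatorname{diag}(1+e^{tw_i})_{i=1}^n. \tag{10}
$$

Choose a basis of $N$ whose vectors have their last nonzero entries in distinct positions, and let $T$ be the set of these positions. Multiply each basis vector by $D(ta)^{-1}$, and normalize its last nonzero entry to $1$. As $t\to\infty$, the resulting vectors tend to the coordinate vectors indexed by $T$.

The bound (10) passes to the limit. The limiting matrix has rank $|T|+r([n]\setminus T)$, which proves the claim. ∎

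With Lemmas 1 and 2, we can complete the proof.

*Proof of Theorem 2.* The space $N_K$ lies in $\operatorname{Col}_K\Phi$. By Lemma 1, the images of the spaces $\operatorname{Col}_K(D_kZ)$ in $K^n/N_K$ form a direct sum. Each image has dimension $e$. With $S_0=[n]\setminus T$, Lemma 2 gives

$$
\operatorname{rank}_K\Phi=\dim N+me\ \ge\ n-|S_0|+m\,r(S_0)\ \ge\ \rho_m .
$$

By Proposition 1, both inequalities are equalities. This proves (i) and shows that $S_0$ is a minimizer.

Now let $S$ be any minimizer. The projection of $\operatorname{Col}_K\Phi$ onto the coordinates in $S$ has dimension at most $m\,r(S)$. Its kernel therefore has dimension at least $n-|S|$, and so consists of all vectors vanishing on $S$. Thus $N$ contains every constant vector that vanishes on $S$.

For $S=S_0$, these vectors form a space of dimension $|T|=\dim N$, so they form all of $N$. It follows that every minimizer $S$ contains $S_0$. Finally, $[\,\Phi\ \ Y\,]$ and $\Phi$ have the same rank over $K$ exactly when $Y\in N$. This proves (ii). ∎

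### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* At any lower-layer parameter, each set $S$ has rank at most $r(S)$. Proposition 1 then gives the necessity of $m\ge m^*$. At almost every such parameter, the features are distinct and all the ranks $r(S)$ are attained together. Theorem 2 at that parameter gives sufficiency. ∎

The next lemma is also needed for Theorem 3. The use of complex singularities to separate terms of a network goes back at least to Fefferman (1994).

**Lemma 3.** *For distinct real numbers $t_1,\dots,t_n$, the functions $b\mapsto\operatorname{sp}(b+t_j)$ are algebraically independent over the field of meromorphic functions on $\mathbb C$.*

*Proof.* Analytic continuation around $b=\pi\mathrm i-t_j$ adds $2\pi\mathrm i$ to the $j$-th function. It leaves the other functions, and all meromorphic coefficients, unchanged. Take a polynomial relation and a real $b$ at which its coefficients are finite. The polynomial then vanishes on a translate of $(2\pi\mathrm i\,\mathbb Z)^n$. Hence all its coefficients vanish at every such $b$, and so identically. ∎

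*Proof of Corollary 2.* Fix the other parameters as in the hypothesis. For each $j$, the $n$ functions $\beta_j\mapsto(z_i)_j$ are linearly independent. Indeed, in a nontrivial linear combination, the largest shift $t_{ijp}$ that occurs belongs to only one sample. Its term cannot cancel, by Lemma 3.

So for every $S$, the vectors $((z_i)_j)_{i\in S}$ span $\mathbb R^S$ as $\beta_j$ varies. Start from the constant column and choose $\beta_1,\dots,\beta_{d-1}$ in turn. This gives $r(S)=\min(|S|,d)$. Hence $m^*=\lceil n/d\rceil$, and Corollary 1 applies. ∎

### A.4 Proof of Theorem 3

We first show that every quantity in the Jacobian, apart from the inputs and the first-layer gates, can be treated as a free variable. We then choose these variables to make the Jacobian block triangular, and apply (2) to the block that contains the first layer.

For sample $i$, let $h^l_i$ and $a^l_i$ be the vectors of Subsection 3.1, and let $g^l_i=\sigma(W^la_i^{l-1}+b^l)$. Let $q_k$ collect the weights and bias of neuron $k$ in the first layer. Let $\mathcal S$ be the real algebra generated by the functions $\sigma(q_k^\top z_i)$.

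**Lemma 4.** *As functions of $\theta$, the entries of all $h_i^l$ with $l\ge1$, all $g_i^l$ with $l\ge2$, and all $W^l$ with $l\ge2$ are algebraically independent over $\mathcal S$.*

*Proof.* We adjoin the functions one neuron at a time, in order of depth. At each step, take a polynomial relation among the new functions, with coefficients in the algebra built so far. It suffices to show that these coefficients vanish almost everywhere, since they are continuous.

Consider a first-layer neuron with weights $w$ and bias $b$. For almost every $w$, the numbers $w^\top x_i$ are distinct. All functions obtained so far are meromorphic in $b$ when the other parameters are fixed. Lemma 3 therefore lets us adjoin the $n$ activations of this neuron.

Now consider a neuron in a hidden layer $l\ge2$, with weights $w$, bias $b$ and inputs $\zeta_i=a_i^{l-1}$. No function obtained so far depends on $(w,b)$. The first coordinates of $\zeta_1,\dots,\zeta_n$ are sums over disjoint nonempty sets of activations already adjoined, so they are linearly independent functions. There are only countably many rational relations to exclude. Hence the vectors $\zeta_i$ are linearly independent over $\mathbb Q$ at almost every value of the earlier parameters.

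Fix such a value. Distinct monomials in the functions $e^{w^\top\zeta_i}$ have distinct exponents, so they are linearly independent over the polynomials in $w$. For fixed $b$, the gate $\sigma(w^\top\zeta_i+b)$ is an invertible fractional linear function of $e^{w^\top\zeta_i}$. We may therefore adjoin the entries of $w$ and the $n$ gates. The enlarged algebra is meromorphic in $b$, and the numbers $w^\top\zeta_i$ are distinct for almost every $w$. Lemma 3 lets us adjoin the $n$ activations.

Finally, the entries of $W^{L+1}$ are coordinates on which no earlier function depends. ∎

*Proof of Theorem 3.* For the upper bound, fix $S$ and allow any differentiable activations. In the first-layer columns, the rows of samples in $S$ lie in the product of $m_1$ copies of $\operatorname{span}(z_i:i\in S)$. There are $m_y(n-|S|)$ other rows and $P'$ other columns. This gives the upper bound in (3).

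*Step 1: free variables.* Define the backpropagation matrices

$$
E_i^L=W^{L+1},\qquad E_i^{l-1}=E_i^l\big(\operatorname{diag}(g_i^l)W^l+\kappa_lI\big)\quad(2\le l\le L).
$$

In the row of sample $i$ and output $c$, the columns of neuron $j$ in hidden layer $l$ contain

$$
(E_i^l)_{cj}\,(g_i^l)_j\,\big((a_i^{l-1})^\top,1\big).
$$

In that row, the columns of output neuron $c$ contain $((a_i^L)^\top,1)$, and those of the other output neurons are zero.

Every minor of $J$ is thus a polynomial over $\mathcal S$ in the functions of Lemma 4. By that lemma, it suffices to attain the rank (3) after assigning arbitrary real values to those functions and to $q$. Let $A^l$ be the matrix with rows $(a_i^l)^\top$. The change of variables from $(h^l)_{l\ge1}$ to $(a^l)_{l\ge1}$ is triangular, so $A^1,\dots,A^L$ can be chosen freely.

*Step 2: separating the outputs.* For $l\ge2$, set $W^l_{jk}=1$ if $j\equiv k\pmod{m_y}$, and $W^l_{jk}=0$ otherwise. The matrix becomes block diagonal, with one block for each output $c$. That block contains the neurons whose indices are congruent to $c$. It has $m=m_1/m_y$ first-layer neurons and $P'/m_y$ further columns. The right side of (3) is $m_y$ times

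$$
\min\big(n,\ \rho_m+P'/m_y\big), \tag{11}
$$

so it suffices to attain (11) in each block. Different blocks use disjoint gates and share only the matrices $A^l$, which we will choose generically.

Fix $c$. For $j\equiv c$, the entry $(E_i^l)_{cj}$ does not depend on $j$. Call it $\epsilon_i^l$. Let $\mathcal V$ be the set of neurons of this block after the first layer, including the output neuron $o$. For a hidden neuron $\nu=(l,j)\in\mathcal V$, put $\delta_\nu=(\epsilon^l_i(g_i^l)_j)_{i=1}^n$, and put $\delta_o=\mathbf 1$. Then

$$
\epsilon^L=\delta_o,\qquad \epsilon^{l-1}=\kappa_l\epsilon^l+\sum_{j\equiv c}\delta_{(l,j)}.
$$

Consequently $\epsilon^1=\sum_{\nu\in\mathcal R}\delta_\nu$ for a nonempty set $\mathcal R\subseteq\mathcal V$ determined by the skip connections. Write $B_\nu=[\,A^{l-1}\ \ \mathbf 1\,]$ when $\nu$ lies in layer $l$. The columns of the block are

$$
\operatorname{diag}\Big(\sum_{\nu\in\mathcal R}\delta_\nu\Big)\phi(q)\qquad\text{and}\qquad \operatorname{diag}(\delta_\nu)B_\nu\quad(\nu\in\mathcal V), \tag{12}
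$$

where $\phi(q)$ uses the $m$ first-layer neurons of the block.

Any positive vectors $\delta_\nu$, $\nu\ne o$, can be realized by choosing the gates from the top layer down, because the vectors $\epsilon^l$ stay positive. The minors of (12) are polynomials in these vectors. A minor that is nonzero at some real choice is therefore nonzero at some positive choice. So we may choose the hidden $\delta_\nu$ arbitrarily.

*Step 3: assigning samples to neurons.* Choose $\nu^*\in\mathcal R$, with $\nu^*=o$ if $o\in\mathcal R$. By Theorem 2, some $\rho_m$ rows of $\phi(q)$ are independent for almost every $q$. Assign these samples to $\nu^*$. Then distribute $\min(n-\rho_m,P'/m_y)$ further samples among $\mathcal V$, giving at most $m_{l-1}+1$ of them to a neuron in layer $l$. Let $I_\nu$ be the set assigned to $\nu$. These sets are disjoint, and their total size is (11).

Put $\tilde B_{\nu^*}=[\,\phi(q)\ \ B_{\nu^*}]$, and $\tilde B_\nu=B_\nu$ for $\nu\ne\nu^*$. For almost every $(q,A^1,\dots,A^L)$, the rows of each $\tilde B_\nu$ indexed by $I_\nu$ are independent:

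- For $\nu\ne\nu^*$, this holds because $|I_\nu|\le m_{l-1}+1$.
- For $\nu^*$, apply (2) to the samples in $I_{\nu^*}$. On these rows, $[\,\phi(q)\ \ \mathbf 1\,]$ has rank at least $\min(|I_{\nu^*}|,\rho_m+1)$. The $m_{l-1}$ free columns of $A^{l-1}$ raise the rank to $|I_{\nu^*}|$.

*Step 4: a triangular limit.* Set $\delta_\nu=t\,\mathbf 1_{I_\nu}$ for every hidden $\nu\ne\nu^*$. If $\nu^*$ is hidden, set $\delta_{\nu^*}=\mathbf 1_{I_{\nu^*}}$. Divide the columns of the hidden neurons $\nu\neq\nu^*$ by $t$, and let $t\to0$. The matrix (12) tends to the matrix with columns

$$
\operatorname{diag}(\mathbf 1_{I_\nu})\tilde B_\nu\quad(\nu\ne o)\qquad\text{and}\qquad\tilde B_o .
$$

Consider a dependence among its rows indexed by $\bigcup_\nu I_\nu$. The columns of each hidden $\nu$ force the coefficients on $I_\nu$ to vanish. The columns of $o$ then force those on $I_o$ to vanish. So the limit has rank at least (11), and the same is true for small $t\ne0$. ∎

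### A.5 Proof of Corollary 3

The law of $\theta^\tau$ is absolutely continuous. By Theorem 3 and (4), $J(\theta^\tau)$ has full row rank with probability one. For any $\theta^*$, the point

$$
\theta'=\theta^\tau+J(\theta^\tau)^\dagger\big(f_X(\theta^*)-f_X(\theta^\tau)\big)
$$

then satisfies $\hat{\mathcal L}(\theta')=\mathcal L(\theta^*)$. For a convex function with $\Lambda$-Lipschitz gradient, gradient descent with step $1/\Lambda$ satisfies

$$
\hat{\mathcal L}(\theta^t)\le\hat{\mathcal L}(\theta')+\frac{\Lambda\|\theta'-\theta^\tau\|^2}{2(t-\tau)}
$$

for every comparison point $\theta'$. This standard bound is proved, for example, in the appendix of Kawaguchi et al. (2022). The claim follows. ∎
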